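\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\WVaR}{\overline{\mathrm{VaR}}}
\newcommand{\rxi}{\tilde{\bm{\xi}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
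\newcommand{\cL}{\mathcal{L}}

\title{Monotone Chance Constraints with Dependence Bounded Below by a Copula: One Scenario Suffices at Twice the Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ma and Ji approximate a distributionally robust chance constraint by a robust constraint with one scenario for each credible parameter. We determine how far this approach can be improved for constraints that are concave and nondecreasing in the uncertainty, when the parameter fixes the $d$ marginals and the copula is only known to dominate a function $C_l$. Suppose first that $C_l$ is a copula, expresses a copula bound in the upper tail, or is the lower Fr\'echet bound. For arbitrary marginals and positive weights, we give a variational quantity $R$ such that the worst-case tail probability of the weighted sum lies between $R$ and $2R$. By comparison, the improved standard bound and all marginals-only bounds can simultaneously be too large by a factor of order $d$. We deduce that every compact convex uncertainty set that is safe at risk level $\epsilon<1/2$ contains a single point that is safe at level $2\epsilon$. No smaller dimension-free factor is possible. For a general nondecreasing $C_l$ between the Fr\'echet bounds, the best factor is of order $\sqrt d$.
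\end{abstract}

\section{Introduction}

Robust optimization is a common way of enforcing a chance constraint when the distribution of a random vector $\rxi\in\RR^d$ is only known to lie in an ambiguity set $\mathcal P$. One looks for an uncertainty set $\Xi$ such that
\begin{equation}\label{eq:imply}
g(\bm\xi,\bx)\le0\quad\forall\bm\xi\in\Xi
\qquad\Longrightarrow\qquad
\inf_{\PP\in\mathcal P}\PP\big(g(\rxi,\bx)\le0\big)\ge1-\epsilon .
\end{equation}
For $g$ concave in $\bm\xi$, it is enough that the support function of $\Xi$ dominate the worst-case Value at Risk (VaR) \cite{BGK}.

In the Bayesian distributionally robust chance constraint (BDRCC) of Chen, Ma and Ji \cite{CMJ}, the ambiguity set is indexed by a credible set of parameters $\bm\theta$. Their Algorithm~1 finds a linear bound
\begin{equation}\label{eq:linear}
\VaR_\epsilon^{\PP_{\bm\theta}}(\bv^T\rxi)\le\bv^T\bm B(\bm\theta,\epsilon)
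\end{equation}
and collects the points $\bm B(\bm\theta,\epsilon)$ into an uncertainty set. In their Sections~5.2 and~5.3, $\bm\theta$ determines the marginals, and all that is used about the copula $C$ is a lower bound $C\ge C_l$, or nothing. The point $\bm B$ is then a vector of marginal quantiles or of marginal Conditional Values at Risk (CVaR). There are two possible losses in this scheme. These particular points may be poor, and even the best linear bound may be much worse than a nonlinear one, such as the support function of an ellipsoid. Measuring either loss requires a \emph{lower} bound on the worst-case violation probability over all $C\ge C_l$.

The quantile construction in \cite{CMJ} is an instance of the improved standard bound of risk aggregation \cite{WD,EHJ,EP,PRM}. That bound is best possible for $d=2$ when $C_l$ is a copula, but not in higher dimensions. It nevertheless remains the usual way to turn a copula bound into a VaR bound; see \cite{LP}, and \cite{BKLP} for related duality and sharpness results. More is known without dependence information. There the dual bound \cite{EP,EP2} is available, and the convolution bound \cite{BLLW} is exact under conditions such as monotone tail densities. Recent work also identifies constraints on the copula that leave the unconstrained worst case unchanged \cite{DNV}. We are not aware of a bound that was known to be accurate within a dimension-free factor for all marginals and all copulas $C_l$.

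We give such a bound and use it to settle both questions. Our main results hold for the lower bounds that we call \emph{representable}. These include every copula, every copula bound imposed only in the upper tail, and the absence of information.
\begin{itemize}
\item For positive weights, the worst-case tail probability of $\bv^T\rxi$ is determined within a factor of two (Theorem~\ref{thm:main}). If $C_l$ is a copula, $\bm Y$ has this copula and the given marginals, and all weights are one, the result reads
\[
R\le\sup_{C\ge C_l}\PP_C\Big(\sum_i\tilde\xi_i\ge t\Big)\le2R,\qquad
R=\inf_{\sum_i a_i<t}\EE\,\frac{\sum_i(Y_i-a_i)_+}{\sum_i(Y_i-a_i)_++t-\sum_ia_i}.
\]
\item For nondecreasing concave constraints and $\epsilon<1/2$, every compact convex set that is safe at level $\epsilon$ contains a point that is safe at level $2\epsilon$ (Theorem~\ref{thm:one}). The constant $2$ is optimal (Theorem~\ref{thm:sharp}). Thus the linear form \eqref{eq:linear} costs exactly a factor of two in risk in the worst case.
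\item The points chosen in \cite{CMJ} can be far from optimal. The improved standard bound and every marginals-only bound can both overstate the risk by a factor $d/16$. For a Gumbel copula with heavy-tailed marginals, both overstate the VaR by a factor of order at least $d/\log d$ (Section~\ref{sec:app}). Theorem~\ref{thm:points} gives a family of points that avoids these losses.
\end{itemize}
The definition of positive dependence in \cite{CMJ} allows any nondecreasing $C_l$ between the Fr\'echet bounds. In that generality, we show that the optimal factor for a single scenario is of order $\sqrt d$ (Theorems~\ref{thm:general} and~\ref{thm:plane}).

The upper bound in Theorem~\ref{thm:main} rests on the classical fact that the lower orthant order compares Laplace transforms \cite{SS}. The lower bound is the main step. Its proof draws on the knapsack-cover inequalities of Carr et al.\ \cite{CFLP}, their primal--dual analysis by Carnes and Shmoys \cite{CS}, and reverse deletion \cite{GW}. Those knapsack results concern additive costs, which here correspond to knowing only the marginals. A copula bound leads to submodular costs. We extend the argument to such costs, and we replace the usual truncation $\min\{s,1\}$ by $s/(1+s)$. This function is compatible with the orthant order and makes the covering step lossless.

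Bold letters denote vectors, $\be$ is the all-ones vector and $\be_i$ is the $i$th unit vector. Inequalities, positive parts, ceilings, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. Thus $\bv>\bm0$ means that all $v_i>0$, and $\by\not\le\bu$ means that $y_i>u_i$ for some $i$. We write $\II$ for an indicator, $\delta^*(\bv|\Xi)=\sup_{\bm\xi\in\Xi}\bv^T\bm\xi$, and $\VaR^\PP_\epsilon(X)=\inf\{t:\PP(X>t)\le\epsilon\}$.

Section~\ref{sec:pre} sets up the model and two auxiliary lemmas. Section~\ref{sec:prob} estimates the worst-case probability. Sections~\ref{sec:rep} and~\ref{sec:gen} treat uncertainty sets for representable and general lower bounds. Section~\ref{sec:app} compares the results with existing bounds, and Section~\ref{sec:con} concludes.

\section{Prerequisites}\label{sec:pre}

We fix the parameter $\bm\theta$ and omit it until Remark~\ref{rem:bayes}. Let $d\ge2$ and let $F_1,\dots,F_d$ be arbitrary distribution functions on $\RR$. Put $q_i(y)=\inf\{x:F_i(x)\ge y\}$ for $y\in[0,1)$. Then $q_i(0)=-\infty$, and $q_i(y)\le x$ if and only if $y\le F_i(x)$. Write $\bm q(\by)=(q_i(y_i))_i$. For a copula $C$, let $\PP_C$ be the law of $\rxi=\bm q(\bU)$ with $\bU\sim C$. The following assumption is in force throughout.

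\begin{assumption}\label{ass:general}
The ambiguity set is $\{\PP_C:C\ge C_l\}$. The function $C_l$ is coordinatewise nondecreasing on $[0,1]^d$ and satisfies $W\le C_l\le M$, where $W(\bu)=(\sum_iu_i-d+1)_+$ and $M(\bu)=\min_iu_i$.
\end{assumption}

\subsection{Safe Sets and Representable Lower Bounds}

We write
\[
V(\bv,t)=\sup_{C\ge C_l}\PP_C(\bv^T\rxi\ge t),\qquad
\WVaR_\epsilon(\bv)=\sup_{C\ge C_l}\VaR_\epsilon^{\PP_C}(\bv^T\rxi).
\]

\begin{definition}
Let $0<\epsilon<1$. A nonempty compact convex set $\Xi\subset\RR^d$ is \emph{$\epsilon$-safe} if $\delta^*(\bv|\Xi)\ge\WVaR_\epsilon(\bv)$ for all $\bv\ge\bm0$. A point $\bb$ is $\epsilon$-safe if $\{\bb\}$ is, that is, if $\PP_C(\bv^T\rxi>\bv^T\bb)\le\epsilon$ for all $\bv\ge\bm0$ and $C\ge C_l$.
\end{definition}

Any nonempty compact convex set that satisfies \eqref{eq:imply} for all nondecreasing affine constraints is $\epsilon$-safe. Conversely, an $\epsilon$-safe point $\bb$ gives \eqref{eq:imply} for every finite, concave and nondecreasing $g(\cdot,\bx)$. Indeed, such a function has a supergradient $\bv\ge\bm0$ at $\bb$, and $g(\bm\xi,\bx)\le g(\bb,\bx)+\bv^T(\bm\xi-\bb)$.

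A sign restriction on $\bv$ is inherent in \eqref{eq:linear}, although it is not stated in \cite{CMJ}. If \eqref{eq:linear} holds for both $\be_i$ and $-\be_i$, then $\tilde\xi_i$ equals $B_i$ with probability at least $1-2\epsilon$.

\begin{definition}
The lower bound $C_l$ is \emph{representable} if
\[
C_l(\bu)=\big(1-\Lambda\{\by:\by\not\le\bu\}\big)_+
\]
for a finite Borel measure $\Lambda$ on $[0,1)^d$ with $\Lambda\{y_i>s\}=1-s$ for all $i$ and all $s\in[0,1]$.
\end{definition}

In this case a copula satisfies $C\ge C_l$ exactly when
\begin{equation}\label{eq:order}
1-C(\bu)\le\Lambda\{\by\not\le\bu\}\qquad\text{for all }\bu\in[0,1]^d.
\end{equation}

\begin{example}\label{ex:rep}
(i) Every copula is represented by its own probability measure.

(ii) The bound $W$, which carries no information, is represented by the sum of the Lebesgue measures on the segments $(0,1)\be_i$.

(iii) Suppose that $C\ge C_0$ is only required on $[\beta,1]^d$, where $C_0$ is a copula and $0<\beta<1$, as in \cite[Section~5.2.1]{CMJ}. Let $\Lambda$ be the law of $(U_i\II\{U_i>\beta\})_i$ for $\bU\sim C_0$, plus the Lebesgue measures on the segments $(0,\beta]\be_i$. Then
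\[
\Lambda\{\by\not\le\bu\}=1-C_0(\bu\vee\beta\be)+\sum_i(\beta-u_i)_+ .
\]
Copulas are $1$-Lipschitz for the $\ell_1$ norm, so \eqref{eq:order} is equivalent to the tail requirement.
\end{example}

\subsection{Discretization and Separation}

A function $\phi$ on a finite grid is \emph{submodular} if $\phi(\bk\vee\bk')+\phi(\bk\wedge\bk')\le\phi(\bk)+\phi(\bk')$ for all $\bk,\bk'$. Separable functions satisfy this with equality, and each function $\bk\mapsto\II\{\bk\not\le\bz\}$ is submodular. Hence so is every function of the form
\begin{equation}\label{eq:dual}
\phi(\bk)=\sum_i\alpha_i(k_i)+\sum_{\bz}\gamma_{\bz}\,\II\{\bk\not\le\bz\},\qquad\gamma_{\bz}\ge0 .
\end{equation}
The dual solutions of the linear programs below have this form.

Fix $\bv>\bm0$ and $t\in\RR$. For $n\ge2$ let
\[
\cG_n=\{1,\dots,n\}^d,\qquad
\hat q_i(k)=q_i\Big(\frac{\min\{k,n-1\}}n\Big),\qquad
\cA_n=\Big\{\bk\in\cG_n:\sum_iv_i\hat q_i(k_i)\ge t\Big\}.
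\]
Let $V_n$ be the maximum of $\mu(\cA_n)$ over probability measures $\mu$ on $\cG_n$ with uniform marginals such that $\mu\{\bk\not\le\bz\}\le1-C_l(\bz/n)$ for all $\bz\in\cG_n$. The uniform measure on the diagonal is feasible.

\begin{lemma}\label{lem:grid}
$\limsup_{n\to\infty}V_n\le V(\bv,t)$.
\end{lemma}

\begin{proof}
Spread an optimal $\mu$ uniformly over the corresponding cubes of side $1/n$. This gives a random vector $\bU^n$ whose distribution function $C_n$ is a copula, and $\lceil n\bU^n\rceil\sim\mu$. For $\bu>\bm0$,
\[
C_n(\bu)\ge C_n(\lceil n\bu\rceil/n)-d/n\ge C_l(\bu)-d/n .
\]
Pass to a subsequence along which $V_n$ tends to its upper limit and $C_n$ converges to a copula $C$. Then $C\ge C_l$.

The vector $\hat{\bU}^n=(\lceil n\bU^n\rceil\wedge(n-1)\be)/n$ is within $1/n$ of $\bU^n$ in each coordinate, so it also converges in law to $C$. The map $\bm q$ is continuous $C$-almost everywhere, and therefore $\bm q(\hat{\bU}^n)$ converges in law to $\PP_C$. Since $V_n=\PP(\bv^T\bm q(\hat{\bU}^n)\ge t)$ is the probability of a closed set, the portmanteau theorem gives the claim.
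\end{proof}

The next lemma reduces the search for a safe point in a given set to one direction at a time.

\begin{lemma}\label{lem:sep}
Let $K\ge1$. Suppose that whenever $\bv>\bm0$ and $V(\bv,t)<\eta<1/K$, there is a $K\eta$-safe point $\bb$ with $\bv^T\bb\le t$. Then for $0<\epsilon<1/K$, every $\epsilon$-safe set contains a $K\epsilon$-safe point.
\end{lemma}

\begin{proof}
Let $\Xi$ be $\epsilon$-safe and let $\epsilon<\eta<1/K$. The set $\mathcal B_\eta$ of $K\eta$-safe points is an intersection of closed halfspaces and is closed upwards. It is nonempty by the union bound. Taking $\bv=\be_i$ shows that it is bounded below in each coordinate.

Suppose that $\Xi\cap\mathcal B_\eta=\emptyset$. Strict separation gives $\bv$ and $t$ with
\[
\delta^*(\bv|\Xi)<t<\inf_{\bb\in\mathcal B_\eta}\bv^T\bb .
\]
Necessarily $\bv\ge\bm0$. Both inequalities survive the addition of a small positive multiple of $\be$ to $\bv$, so we may take $\bv>\bm0$. The first inequality gives $V(\bv,t)\le\epsilon<\eta$, and the second then contradicts the hypothesis.

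The compact sets $\Xi\cap\mathcal B_\eta$ are thus nonempty, and they decrease as $\eta\downarrow\epsilon$. Any point of their intersection is $K\epsilon$-safe.
\end{proof}

\section{Estimation of the worst-case violation probability}\label{sec:prob}

In this section $C_l$ is represented by $\Lambda$. Put
\[
f(s)=\frac s{1+s}\quad(s\ge0),\qquad \bZ_{\ba}(\by)=(\bm q(\by)-\ba)_+\quad(\ba\in\RR^d),
\]
and define, for $\bv>\bm0$ and $t\in\RR$,
\begin{equation}\label{eq:R}
R(\bv,t)=\inf_{\ba:\ \bv^T\ba<t}\ \int f\Big(\frac{\bv^T\bZ_{\ba}}{t-\bv^T\ba}\Big)\,d\Lambda .
\end{equation}
We begin with the upper estimate.

\begin{lemma}\label{lem:upper}
Let $C_l$ be represented by $\Lambda$. For all $C\ge C_l$, $\bv\ge\bm0$, $\ba\in\RR^d$ and $r>0$,
\[
\PP_C(\bv^T\rxi\ge\bv^T\ba+r)\le2\int f(\bv^T\bZ_{\ba}/r)\,d\Lambda .
\]
\end{lemma}

\begin{proof}
Let $E_0,\dots,E_d$ be independent standard exponential variables. Set $T_i=a_i+rE_i/(v_iE_0)$, with $T_i=+\infty$ if $v_i=0$. For $\bx\in[-\infty,\infty)^d$, conditioning on $E_0$ gives
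\[
\PP(\bx\not\le\bm T)=1-\EE\exp\big(-E_0\,\bv^T(\bx-\ba)_+/r\big)=f\big(\bv^T(\bx-\ba)_+/r\big).
\]
For each fixed value of $\bm T$, inequality \eqref{eq:order} at $\bu=(F_i(T_i))_i$ says that $\PP_C(\rxi\not\le\bm T)\le\Lambda\{\bm q(\by)\not\le\bm T\}$. Averaging over $\bm T$, we obtain
\[
\EE_{\PP_C}f\big(\bv^T(\rxi-\ba)_+/r\big)\le\int f(\bv^T\bZ_{\ba}/r)\,d\Lambda .
\]
On the event in the statement, the integrand on the left is at least $f(1)=1/2$.
\end{proof}

For the converse, we show that every submodular majorant of the violation indicator dominates a mixture of the integrands in \eqref{eq:R}.

\begin{lemma}\label{lem:cover}
Let $\cL=\{0,\dots,n\}^d$ and $w(\bk)=\sum_iw_i(k_i)$, where each $w_i$ is real-valued and nondecreasing. Let $\cA=\{\bk\in\cL:w(\bk)\ge t\}$, and suppose that $\bm0\notin\cA$. For $\bc\in\cL\setminus\cA$ put
\[
\psi_{\bc}(\bk)=f\Big(\frac{w(\bk\vee\bc)-w(\bc)}{t-w(\bc)}\Big).
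\]
If $\phi$ is submodular and $\phi\ge\II_{\cA}$ on $\cL$, then some convex combination of the functions $\psi_{\bc}$ is at most $\phi$ on $\cL$.
\end{lemma}

\begin{proof}
If $\cA$ is empty, take $\psi_{n\be}=0$. Otherwise each $\psi_{\bc}$ is positive on $\cA$, and we proceed in four steps.

\emph{Step 1: building the combination.} Start from $\bc^0=\bm0$ and $\Psi_0=0\le\phi$. As long as $\bc^{j-1}\notin\cA$, let $\pi_j\ge0$ be the largest number for which
\[
\Psi_j:=\Psi_{j-1}+\pi_j\psi_{\bc^{j-1}}\le\phi .
\]
By maximality there is $\bk^j$ with $\psi_{\bc^{j-1}}(\bk^j)>0$ and $\Psi_j(\bk^j)=\phi(\bk^j)$. Set $\bc^j=\bc^{j-1}\vee\bk^j$. Since $w(\bc^j)>w(\bc^{j-1})$, the process stops at some $\bc^m\in\cA$. The function $\Psi=\Psi_m$ satisfies
\[
\Psi\le\phi,\qquad\Psi(\bm0)=0,\qquad\Psi(\bk^j)=\phi(\bk^j)\quad(1\le j\le m).
\]
It suffices to prove that $\sum_j\pi_j\ge1$, because we may then divide $\Psi$ by this sum.

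\emph{Step 2: reverse deletion.} Start with $J=\{1,\dots,m\}$. For $j=m,m-1,\dots,1$, remove $j$ from $J$ if $\bigvee_{i\in J\setminus\{j\}}\bk^i\in\cA$, where an empty maximum is $\bm0$. The final set $J$ is nonempty, and $\bz=\bigvee_{j\in J}\bk^j$ lies in $\cA$. When an index is examined, all smaller indices are still present. Hence
\begin{equation}\label{eq:minimal}
\bc^{j-1}\vee\bigvee_{i\in J,\ i>j}\bk^i\notin\cA\qquad\text{for every }j\in J.
\end{equation}

\emph{Step 3: submodularity.} Let $\bz^j=\bigvee_{i\in J,\ i\le j}\bk^i$. For $j\in J$,
\[
\phi(\bz^j)-\phi(\bz^{j-1})\le\phi(\bk^j)-\phi(\bk^j\wedge\bz^{j-1})\le\Psi(\bk^j)-\Psi(\bk^j\wedge\bz^{j-1}).
\]
For the smallest $j\in J$ we have $\bz^{j-1}=\bm0$, and the right-hand side equals $\phi(\bz^j)$ itself. Adding this equality to the inequalities for the other indices gives
\begin{equation}\label{eq:telescope}
1\le\phi(\bz)\le\sum_{s=1}^m\pi_s\sum_{j\in J}\big[\psi_{\bc^{s-1}}(\bk^j)-\psi_{\bc^{s-1}}(\bk^j\wedge\bz^{j-1})\big].
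\end{equation}

\emph{Step 4: each inner sum is at most one.} Fix $s$. Write $\bc=\bc^{s-1}$, $r=t-w(\bc)>0$ and $\omega(\bk)=w(\bk\vee\bc)-w(\bc)$. The function $\omega$ is separable and nondecreasing, and $\omega(\bm0)=0$. For $j\in J$ let
\[
p_j=\omega(\bk^j)-\omega(\bk^j\wedge\bz^{j-1})=\omega(\bz^j)-\omega(\bz^{j-1})\ge0 .
\]
Then $\sum_{j\in J}p_j=\omega(\bz)\ge r$. As $f$ is subadditive, the $j$th term of the inner sum in \eqref{eq:telescope} is at most $f(p_j/r)=p_j/(r+p_j)$.

If $j<s$, then $\bk^j\le\bc$ and $p_j=0$. If $j\ge s$, put $\bz'=\bigvee_{i\in J\setminus\{j\}}\bk^i$. The point $\bz'\vee\bc$ lies below the point in \eqref{eq:minimal}, so $\omega(\bz')<r$. Since $\bz'\ge\bz^{j-1}$, it follows that
\[
\omega(\bz)=\omega(\bz')+\omega(\bk^j)-\omega(\bk^j\wedge\bz')<r+p_j .
\]
In both cases $p_j/(r+p_j)\le p_j/\omega(\bz)$, and these ratios sum to one. Now \eqref{eq:telescope} gives $\sum_s\pi_s\ge1$.
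\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $C_l$ is representable. For arbitrary marginals, every $\bv>\bm0$ and every $t\in\RR$,
\[
R(\bv,t)\le V(\bv,t)\le2R(\bv,t).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper} with $r=t-\bv^T\ba$. By Lemma~\ref{lem:grid}, the lower bound will follow from $V_n\ge R(\bv,t)-d/n$.

Put $w_i(k)=v_i\hat q_i(k)$ for $1\le k\le n$. Choose $w_i(0)\le w_i(1)$ so negative that $w(\bk)<t$ whenever $\bk$ has a zero coordinate. The set $\cA$ of Lemma~\ref{lem:cover} is then $\cA_n$. Let $\lambda$ be the image of $\Lambda$ under $\by\mapsto\lceil n\by\rceil\in\cL$, and write its total mass as $1+\zeta$. Each marginal of $\lambda$ has mass $\zeta\ge0$ at $0$ and mass $1/n$ at each of $1,\dots,n$.

Maximize $\mu(\cA_n)$ over nonnegative measures $\mu$ on $\cL$ that have the marginals of $\lambda$ and satisfy
\begin{equation}\label{eq:lp}
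\mu\{\bk\not\le\bz\}\le\lambda\{\bk\not\le\bz\}=\Lambda\{\by\not\le\bz/n\}\qquad(\bz\in\cL).
\end{equation}
This linear program is feasible and bounded. Let $\mu$ be optimal. Duality gives a function $\phi\ge\II_{\cA_n}$ of the form \eqref{eq:dual} with $\int\phi\,d\lambda=\mu(\cA_n)$. By Lemma~\ref{lem:cover}, there is $\bc\in\cL\setminus\cA_n$ with $\mu(\cA_n)\ge\int\psi_{\bc}\,d\lambda$.

Set $a_i=w_i(c_i)/v_i$, so that $\bv^T\ba=w(\bc)<t$. For $\by\in[0,1-1/n]^d$ we have $w_i(\lceil ny_i\rceil)\ge v_iq_i(y_i)$, and therefore
\[
\psi_{\bc}(\lceil n\by\rceil)\ge f\Big(\frac{\bv^T\bZ_{\ba}(\by)}{t-\bv^T\ba}\Big).
\]
The remaining points $\by$ have $\Lambda$-measure at most $d/n$, and $0\le f\le1$. Hence $\mu(\cA_n)\ge R(\bv,t)-d/n$.

It remains to turn $\mu$ into a probability measure on $\cG_n$. Let $\mu_1$ be its restriction to $\cA_n\subseteq\cG_n$, and let $\mu_2=\mu-\mu_1$. Let $\mu_2^*$ be the comonotone measure with the marginals of $\mu_2$, that is, the image of Lebesgue measure on $(0,\mu_2(\cL)]$ under their quantile functions. Then
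\[
\mu_2^*\{\bk\not\le\bz\}=\max_i\mu_2\{k_i>z_i\}\le\mu_2\{\bk\not\le\bz\}.
\]
Every marginal of $\mu_2$ has the same mass $\zeta$ at $0$. So $\mu_2^*$ consists of an atom of mass $\zeta$ at $\bm0$ and a measure $\mu_3$ on $\cG_n$. Now $\mu_1+\mu_3$ is a probability measure on $\cG_n$ with uniform marginals, and it satisfies \eqref{eq:lp}. It is therefore feasible in the definition of $V_n$. It gives $\cA_n$ at least the mass $\mu(\cA_n)$, which completes the proof.
\end{proof}

\begin{remark}
For $C_l=W$ and $\bv=\be$, the dual bound of \cite{EP,EP2} is
\[
D(t)=\inf_{\be^T\ba<t}\ \sum_i\EE\min\Big\{1,\frac{(\tilde\xi_i-a_i)_+}{t-\be^T\ba}\Big\}.
\]
Since $\min\{1,s\}\le2f(s)$, Theorem~\ref{thm:main} gives $D(t)\le2V(\be,t)$ for all marginals. For two-point marginals, this special case is essentially the integrality gap bound of \cite{CFLP}.
\end{remark}

\section{BDRCC approximation with representable lower bounds}\label{sec:rep}

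\subsection{Construction of Safe Points}

Because $f$ is concave, Lemma~\ref{lem:upper} can be linearized. This produces bounds of the form \eqref{eq:linear}.

\begin{theorem}\label{thm:points}
Let $C_l$ be represented by $\Lambda$, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Let $\ba\in\RR^d$, and let $h:[0,1)^d\to[0,1]$ be measurable with $\int(1-h)^2d\Lambda<\epsilon/2$ and $\int h^2\bZ_{\ba}\,d\Lambda$ finite. Then the following point is $\epsilon$-safe:
\begin{equation}\label{eq:B}
\bm B_\epsilon(\ba,h)=\ba+\frac{\int h^2\bZ_{\ba}\,d\Lambda}{\epsilon/2-\int(1-h)^2\,d\Lambda}.
\end{equation}
\item[(ii)] If $\bv>\bm0$ and $R(\bv,t)<\epsilon/2$, then $\bv^T\bm B_\epsilon(\ba,h)<t$ for some such pair $(\ba,h)$.
\end{enumerate}
Consequently, for $\bv>\bm0$ and $0<\eta<\epsilon/2$,
\[
\WVaR_\epsilon(\bv)\le\inf_{\ba,h}\bv^T\bm B_\epsilon(\ba,h)\le\WVaR_\eta(\bv).
\]
\end{theorem}

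\begin{proof}
Write $\kappa$ for the denominator in \eqref{eq:B} and $\bb=\bm B_\epsilon(\ba,h)$. We use the standard identity
\begin{equation}\label{eq:tangent}
h^2s+(1-h)^2=f(s)+(1+s)\Big(h-\frac1{1+s}\Big)^2 .
\end{equation}

(i) Let $\bv\ge\bm0$, $C\ge C_l$ and $r>\bv^T(\bb-\ba)\ge0$. By Lemma~\ref{lem:upper} and \eqref{eq:tangent},
\[
\PP_C(\bv^T\rxi\ge\bv^T\ba+r)\le2\kappa\,\frac{\bv^T(\bb-\ba)}r+2\int(1-h)^2d\Lambda\le\epsilon .
\]
Letting $r$ decrease to $\bv^T(\bb-\ba)$ gives $\PP_C(\bv^T\rxi>\bv^T\bb)\le\epsilon$.

(ii) Choose $\ba$ with $r=t-\bv^T\ba>0$ and $\int f(S)\,d\Lambda<\epsilon/2$, where $S=\bv^T\bZ_{\ba}/r$. Take $h=1/(1+S)$. Then $h^2\bZ_{\ba}$ is bounded because $\bv>\bm0$. By \eqref{eq:tangent}, $\kappa>\int h^2S\,d\Lambda\ge0$. Hence
\[
\bv^T\bb=\bv^T\ba+\frac r\kappa\int h^2S\,d\Lambda<t .
\]

Finally, if $t>\WVaR_\eta(\bv)$, then Theorem~\ref{thm:main} gives $R(\bv,t)\le V(\bv,t)\le\eta<\epsilon/2$. The last assertion now follows from (i) and (ii).
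\end{proof}

\subsection{Comparison with Arbitrary Uncertainty Sets}

We can now compare single scenarios with all convex uncertainty sets, however these are constructed.

\begin{theorem}\label{thm:one}
Suppose that $C_l$ is representable and $0<\epsilon<1/2$. For arbitrary marginals, every $\epsilon$-safe set contains a $2\epsilon$-safe point.
\end{theorem}

\begin{proof}
Let $\bv>\bm0$ and $V(\bv,t)<\eta<1/2$. Theorem~\ref{thm:main} gives $R(\bv,t)<\eta$, so Theorem~\ref{thm:points} provides a $2\eta$-safe point $\bb$ with $\bv^T\bb<t$. Apply Lemma~\ref{lem:sep} with $K=2$.
\end{proof}

The next theorem shows that the factor cannot be lowered, either without dependence information or under positive lower orthant dependence.

\begin{theorem}\label{thm:sharp}
Let $0<\epsilon<1/2$, and let all marginals be Bernoulli with mean $p=2\epsilon/d$. The simplex $\Xi=\{\bm\xi\ge\bm0:\be^T\bm\xi\le1\}$ is $\epsilon$-safe for every $C_l$. If it contains an $\eta$-safe point, then
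\[
\eta\ge\Big(2-\frac2d\Big)\epsilon\quad\text{when }C_l=W,\qquad
\eta\ge1-\Big(1-\frac{2\epsilon}d\Big)^{d-1}\quad\text{when }C_l(\bu)=\prod_iu_i .
\]
In particular, the constant $2$ in Theorem~\ref{thm:one} is optimal, even when $C_l$ is a copula. Both constants in Theorem~\ref{thm:main} are optimal as well.
\end{theorem}

\begin{proof}
Under any copula, Markov's inequality gives $\PP(\rxi\notin\Xi)=\PP(\be^T\rxi\ge2)\le dp/2=\epsilon$. So $\Xi$ is $\epsilon$-safe.

Given $\bb\in\Xi$, let $b_j$ be a largest coordinate and let $\bv=\be-\be_j$. Then $\bv^T\bb<1$, so $\bv^T\rxi>\bv^T\bb$ as soon as $\tilde\xi_i=1$ for some $i\ne j$. This has probability $(d-1)p$ if the events $\{\tilde\xi_i=1\}$ are disjoint, and $1-(1-p)^{d-1}$ if they are independent. After division by $\epsilon$, both bounds tend to $2$ as $\epsilon\to0$ and $d\to\infty$.

Suppose that $cR\le V$ always held for some $c\in(1,2]$. The proof of Theorem~\ref{thm:one} would then work with $K=2/c<2$, which we have just excluded. For the upper constant, take $C_l=M$ and Bernoulli marginals with mean $p$. Then $V(\be,d)=p$, while $\ba=\bm0$ gives $R(\be,d)\le p/2$.
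\end{proof}

\begin{remark}\label{rem:bayes}
Let the marginals depend on $\bm\theta$ in a credible set $\Theta$, let $C_l$ be representable, and let $\epsilon<1/2$. Suppose that a competing method returns a set $\Xi$ that is $\epsilon$-safe for every $\bm\theta\in\Theta$. Theorem~\ref{thm:one} gives points $\bm B(\bm\theta,2\epsilon)\in\Xi$ that satisfy \eqref{eq:linear} at level $2\epsilon$ for all $\bv\ge\bm0$ and $C\ge C_l$. Their closed convex hull is a subset of $\Xi$ of the form prescribed by Algorithm~1 of \cite{CMJ}. It accepts every decision that $\Xi$ accepts, and the credibility level is unchanged.
\end{remark}

\begin{remark}
Theorem~\ref{thm:one} depends on the ambiguity about the copula. If $\rxi$ is known to be standard Gaussian and $\epsilon<1/2$, the centered ball whose radius is the normal quantile $z_{1-\epsilon}$ is safe at level $\epsilon$. Each of its points has a coordinate at most $z_{1-\epsilon}/\sqrt d$. The smallest level at which one of them is safe therefore tends to $1/2$ as $d\to\infty$.
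\end{remark}

\section{BDRCC approximation with general lower bounds}\label{sec:gen}

We now drop representability and keep only Assumption~\ref{ass:general}.

\begin{theorem}\label{thm:general}
Let $K=4\sqrt d+2$ and $0<\epsilon<1/K$. For arbitrary marginals and every $C_l$ satisfying Assumption~\ref{ass:general}, every $\epsilon$-safe set contains a $K\epsilon$-safe point.
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:sep}. Let $\bv>\bm0$ and $V(\bv,t)<\eta_0<\eta<1/K$. By Lemma~\ref{lem:grid}, we can choose $n$ with $V_n\le\eta_0$ and $K\eta_0+d/n\le K\eta$. The dual of the program defining $V_n$ gives a function $\phi\ge\II_{\cA_n}$ on $\cG_n$, of the form \eqref{eq:dual}, such that
\begin{equation}\label{eq:cert}
\EE\,\phi(\lceil n\bU\rceil)\le\eta_0\qquad\text{whenever }\bU\sim C\ge C_l .
\end{equation}
Replace $\phi(\bk)$ by $\min_{\bk'\ge\bk}\phi(\bk')$. This preserves \eqref{eq:cert}, and it preserves $\phi\ge\II_{\cA_n}$ because $\cA_n$ is closed upwards. It also preserves submodularity, as one sees by taking the maximum and minimum of two minimizers. So we may assume that $\phi$ is nondecreasing.

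Taking $C=M$ in \eqref{eq:cert} gives $\frac1n\sum_j\phi(j\be)\le\eta_0<1/2$. Let $j$ be the largest index with $\phi(j\be)<1/2$. Then $1-j/n\le2\eta_0$. Put $m=\lceil\sqrt d\,\rceil\le d$, and let $z_i$ be the largest $l\in\{j,\dots,n\}$ with
\[
\phi\big(j\be+(l-j)\be_i\big)-\phi(j\be)\le\frac1{2m}.
\]
Define $a_i=\hat q_i(j)$, $\Delta_i=\hat q_i(z_i)-a_i\ge0$ and $\bb=\ba+\frac md\bm\Delta$.

By submodularity, raising any $m$ coordinates of $j\be$ to their levels $z_i$ leaves $\phi$ below $1$. The resulting point is therefore outside $\cA_n$. Averaging over the choice of these coordinates gives $\bv^T\bb<t$.

It remains to show that $\bb$ is $K\eta$-safe. If $\bk\not\le\bz$, then submodularity, nonnegativity and monotonicity give
\[
\phi(\bk)\ge\phi(\bk\vee j\be)-\phi(j\be)>\frac1{2m}.
\]
Let $\bU\sim C\ge C_l$. By \eqref{eq:cert}, outside an event of probability at most $2m\eta_0+d/n$ we have $U_i\le\min\{z_i,n-1\}/n$ for all $i$. In that case
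\[
\tilde\xi_i\le a_i+\Delta_i\,\II\{U_i>j/n\}\qquad(1\le i\le d).
\]
For any $\bv'\ge\bm0$, Markov's inequality gives
\[
\PP\Big(\sum_iv_i'\Delta_i\,\II\{U_i>j/n\}>\frac md\sum_iv_i'\Delta_i\Big)\le\frac{2\eta_0d}m .
\]
Hence $\PP_C(\bv'^T\rxi>\bv'^T\bb)\le2(m+d/m)\eta_0+d/n\le K\eta$.
\end{proof}

The order $\sqrt d$ is attained when the copula is bounded below at finitely many points. The example uses a finite plane, a familiar source of gaps in packing problems.

\begin{theorem}\label{thm:plane}
Let $d=s(s+1)$ with $s$ a prime power, and let $0<\epsilon\le1/\sqrt d$. There are Bernoulli marginals, a function $C_l$ satisfying Assumption~\ref{ass:general}, and an $\epsilon$-safe set that contains no $(\sqrt d\,\epsilon/4)$-safe point.
\end{theorem}

\begin{proof}
Index the coordinates by the $d$ lines of the affine plane of order $s$. This plane has $s^2$ points, and its lines form $s+1$ parallel classes of $s$ lines each. Let all marginals be Bernoulli with mean $p=(s+1)\epsilon/(4s)$. The bound on $\epsilon$ ensures that $(s+1)p\le1$.

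For a point $x$ of the plane, put $u^x_\ell=1-p$ if $x\in\ell$ and $u^x_\ell=1$ otherwise. Define
\[
C_l(\bu)=\max\Big\{W(\bu),\ \max_x\Big[1-2p-\sum_\ell(u^x_\ell-u_\ell)_+\Big]\Big\}.
\]
By the Lipschitz property, a copula satisfies $C\ge C_l$ exactly when $C(\bu^x)\ge1-2p$ for all $x$. Call a line $\ell$ active if $\tilde\xi_\ell=1$. The condition then says that each point lies on an active line with probability at most $2p$.

For each parallel class $D$, define a law $\PP^D$ as follows. Each line of $D$ is the only active line with probability $p$. With probability $p$, the active lines are exactly those outside $D$. Otherwise no line is active. This law has the required marginals. Every point lies on exactly one line of $D$, so any copula of $\PP^D$ dominates $C_l$. In particular $C_l\le M$, and Assumption~\ref{ass:general} holds.

Two lines share at most one point, so $s$ distinct lines cover at least $s+(s-1)+\dots+1=s(s+1)/2$ points. For $C\ge C_l$, the expected number of points on active lines is at most $2ps^2$. Therefore
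\[
\PP_C(\be^T\rxi\ge s)\le\frac{4ps}{s+1}=\epsilon ,
\]
and $\Xi=\{\bm\xi\in[0,1]^d:\be^T\bm\xi\le s\}$ is $\epsilon$-safe.

For each $\bb\in\Xi$, one of the $s+1$ classes $D$ has $\sum_{\ell\in D}b_\ell<1$. For this class,
\[
\PP^D\Big(\sum_{\ell\in D}\tilde\xi_\ell>\sum_{\ell\in D}b_\ell\Big)=sp=\frac{(s+1)\epsilon}4>\frac{\sqrt d\,\epsilon}4 .\qedhere
\]
\end{proof}

By adding constant coordinates and using Bertrand's postulate, we obtain a lower bound of order $\sqrt d$ in every large dimension.

\section{Applications}\label{sec:app}

We compare our estimates with the two kinds of bounds used in \cite{CMJ}. The first is the improved standard bound
\begin{equation}\label{eq:standard}
V(\bv,t)\le\inf_{\bv^T\bx<t}\big[1-C_l(F_1(x_1),\dots,F_d(x_d))\big],
\end{equation}
whose version with equal quantile levels gives the sets of \cite[Section~5.2]{CMJ}. The second is any bound that is valid for all copulas. This includes the CVaR set of \cite[Section~5.3]{CMJ}, the dual bound and the convolution bound.

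\subsection{A Credit Portfolio with Two Sectors}

Let $d=2m$, and let the marginals be Bernoulli with mean $0<p\le1/m$. Take
\[
C_l(\bu)=\min\{u_1,\dots,u_m\}\prod_{i>m}u_i,\qquad
v_i=\begin{cases}m,&i\le m,\\1,&i>m,\end{cases}\qquad t=\frac m2 .
\]
For $C\ge C_l$, a default occurs in the first sector with probability at most $p$. By Markov's inequality, the loss of the second sector reaches $m/2$ with probability at most $2p$. Thus $V(\bv,t)\le3p$, and our bound $2R(\bv,t)$ is at most $6p$.

In \eqref{eq:standard}, a vector $\bx$ with a negative coordinate gives the value $1$. Otherwise more than $m/2$ of its last $m$ coordinates are below $1$. So \eqref{eq:standard} is at least $1-(1-p)^{m/2}\ge3mp/8$. A bound valid for all copulas is at least $mp$, because it must allow disjoint defaults in the first sector. Both kinds of bound are therefore at least $(d/16)V(\bv,t)$.

\subsection{Heavy-tailed Losses with a Gumbel Lower Bound}

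A large gap also occurs in an exchangeable model. Fix $0<\epsilon<1/2$, and let
\[
F_i(x)=e^{-1/\sqrt x}\quad(x>0),\qquad C_l(\bu)=\exp\Big(-\Big(\sum_i\log^2u_i\Big)^{1/2}\Big).
\]
Since $C_l(u\be)=u^{\sqrt d}$, the point of \cite[Section~5.2.1]{CMJ} has all coordinates equal to $d/\log^2(1-\epsilon)$. By the Cauchy--Schwarz inequality, unequal coordinates in \eqref{eq:standard} do not improve the resulting VaR bound $d^2/\log^2(1-\epsilon)$ for $\bv=\be$. A VaR bound valid for all copulas must allow the events $\{U_i>1-2\epsilon/d\}$ to be disjoint. It is therefore at least $q_1(1-2\epsilon/d)\sim d^2/(4\epsilon^2)$.

To apply Theorem~\ref{thm:points}, let $E_0,\dots,E_d$ be independent standard exponential variables. Let $\Sigma$ be an independent positive stable variable with $\EE e^{-s\Sigma}=e^{-\sqrt s}$. The vector $(\Sigma/E_i)_{i=1}^d$ has law $\PP_{C_l}$. With $T=\sum_{i=1}^d1/E_i$, the integral in \eqref{eq:R} at $\ba=\bm0$ and $\bv=\be$ equals
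\[
\EE f(\Sigma T/t)=\EE\big[1-e^{-\sqrt{E_0T/t}}\big]<\EE\sqrt{T/t}.
\]
Split each $1/E_i$ into $\min\{1/E_i,d\}+(1/E_i-d)_+$, and use $\PP(1/E_i>x)\le\min\{1,1/x\}$. Jensen's inequality for the first parts and subadditivity of the square root for the second parts give
\[
\EE\sqrt T\le\sqrt{d(1+\log d)}+d\int_0^\infty\frac{ds}{d+s^2}=c_d\sqrt d,\qquad c_d=\sqrt{1+\log d}+\frac\pi2 .
\]
The integral is thus below $\epsilon/2$ at $t=4c_d^2d/\epsilon^2$. By symmetry, the $\epsilon$-safe point built in Theorem~\ref{thm:points}(ii) from $\ba=\bm0$ has equal coordinates, each below $4c_d^2/\epsilon^2$. For fixed $\epsilon$, the reserve per position falls from order $d$ to $O(\log d)$, under the same information and with the same guarantee.

\section{Conclusion}\label{sec:con}

For representable lower bounds on the copula, formula \eqref{eq:R} determines the worst-case tail probability of a positively weighted sum within a factor of two. For nondecreasing concave constraints, the scenarios of \cite{CMJ} can be improved by factors that grow with the dimension. Once they are chosen well, passing to a general convex uncertainty set gains at most a factor of two in risk, and this constant is optimal. For arbitrary lower bounds, the corresponding factor is of order $\sqrt d$.

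Every choice of $\ba$ in \eqref{eq:R} gives a valid upper bound, but the accuracy guarantee refers to the global infimum. We have not shown that this nonconvex problem can be solved efficiently, and it would be useful to know for which copula families it can be.

\end{document}
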